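# Optimal Combinations of Linear Estimators of Density Derivatives for Size-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "linear" wavelet estimator of Wang, Geng, and Jin for a density derivative $f^{(d)}$ under size bias is a linear statistic multiplied by one data-dependent scalar. Their thresholding estimator uses polynomially many such scalars. We determine the best rate attainable with $K$ arbitrary linear estimators and $K$ arbitrary data-dependent real coefficients. Suppose that the bias function is known and bounded away from zero and infinity, that $f$ is supported in a fixed interval, and that $f^{(d)}$ lies in a sufficiently large ball of $B^s_{r,q}$, where $s>1/r$, $1\le r<p$, and $2\le p<\infty$. Put $\delta=1/r-1/p$ and $s'=s-\delta$. Uniformly in $n$ and $K$, the optimal $L_p$ risk has the order of the unrestricted minimax risk plus $(nK^{\gamma})^{-s'/(2(s'+d)+1)}$, where $\gamma=\min\{1,(2d+1)\delta/s'\}$. When $s'=(2d+1)\delta$, our upper bound has an additional logarithmic factor.

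## 1. Introduction

Linear methods cannot estimate spatially inhomogeneous functions at the optimal rate. For a ball of $B^s_{r,q}$ and $L_p$ loss with $r<p$, they lose a power of the sample size [1, 2]. Many procedures lie between the linear and the fully nonlinear ones: they multiply several linear statistics by scalars computed from the data and add the results. This paper studies how the best attainable risk depends on the number of terms.

The question arises naturally for size-biased data. Here one observes i.i.d. variables $Y_1,\dots,Y_n$ with density
$$f_Y(y)=\frac{g(y)f(y)}{\mu},\qquad \mu=\int gf, \tag{1}$$
where $g$ is known and measurable, and $0<g_1\le g\le g_2<\infty$. The aim is to estimate $f^{(d)}$ for an integer $d\ge0$. Since $\mu$ is unknown, even the simplest estimators contain a data-dependent factor $\hat\mu$.

In 1982, Vardi [3] studied maximum likelihood estimation under length bias, and in 1991 Jones [4] proposed a weighted kernel estimator. In 2004, Efromovich [5] attached a data-dependent factor to each block of Fourier coefficients. In 2010, Chesneau [6] thresholded blocks of wavelet coefficients.

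In 2014, Wang, Geng, and Jin [7] treated derivatives. For $r<p$, they bounded the risk of their "linear" estimator by $n^{-s'/(2(s'+d)+1)}$, where $s'=s-1/r+1/p$. They also showed that thresholding is minimax up to a logarithm. Their comparison of the two estimators rests on upper bounds, and the linear lower bound of [2] does not cover a statistic multiplied by $\hat\mu$.

Let $R_{n,K}$ be the minimax risk among all data-dependent linear combinations of $K$ linear estimators, and let $R_n$ be the unrestricted minimax risk. For the compactly supported Besov classes of Section 2, with $s>1/r$, $1\le r<p$, and $2\le p<\infty$, we prove
$$R_{n,K}\sim R_n+(nK^\gamma)^{-s'/(2(s'+d)+1)},\qquad \gamma=\min\Big\{1,\frac{(2d+1)(1/r-1/p)}{s'}\Big\}. \tag{2}$$
If the two entries of the minimum are equal, the upper bound loses a factor $\ln^{3/2}(eK)$.

The closest earlier results are the linear lower bounds [1, 2] and the theory of aggregation [8–10]. That theory measures the excess risk over the best combination of *given* estimators. In (2), the estimators themselves are optimized. Their coefficients may be unbounded and discontinuous functions of the same sample, so they may be used to cancel noise. To our knowledge, (2) is new even for $g\equiv1$ and $d=0$.

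Section 2 fixes the notation. Section 3 proves the upper bound, using subspaces of the type introduced by Kashin [11]. Section 4 proves the lower bound. Its main step couples the samples from many different densities so that most of them lie in one linear space of small dimension. Section 5 finds the number of terms needed to reach the minimax exponent.

## 2. Wavelets and Besov Spaces

Throughout, $2\le p<\infty$, $1\le r<p$, $1\le q\le\infty$, $s>1/r$, and $n\ge2$. We write
$$\delta=\frac1r-\frac1p,\qquad s'=s-\delta,\qquad \nu=d+\frac12,\qquad \gamma=\min\Big\{1,\frac{2\nu\delta}{s'}\Big\},\qquad \rho_{n,K}=(nK^\gamma)^{-\frac{s'}{2(s'+\nu)}}.$$

Let $\mathcal F$ be the set of densities $f$ supported in $[0,A]$ with $\|f^{(d)}\|_{B^s_{r,q}(\mathbb R)}\le L$. These densities are uniformly bounded, because $s>1/r$. As in [7], we take $L$ so large that some $f_0\in\mathcal F$ satisfies $\|f_0^{(d)}\|_{B^s_{r,q}}\le L/2$ and equals a constant $C_0>0$ on an interval $I$.

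The constants in $\lesssim$, $\gtrsim$, and $\sim$ may depend on these fixed quantities and on $g_1,g_2$, but never on $n$ or $K$. For a vector $x$, its restriction to an index set $T$ is $x_T$. Products of vectors are taken coordinatewise.

**Definition 1.** A *linear estimator* has the form $n^{-1}\sum_{i=1}^nH(x,Y_i)$, where $H$ is measurable and $H(\cdot,y)\in L_p(\mathbb R)$ for each $y$. The kernel may depend on $n$, $K$, $g$, and $\mathcal F$. The class $\mathcal E_K$ consists of the estimators
$$\hat f(x)=\sum_{a=1}^K\hat c_a\hat f_a(x),$$
where $\hat f_1,\dots,\hat f_K$ are linear estimators and the $\hat c_a$ are arbitrary real statistics that do not depend on $x$. Put
$$R_{n,K}=\inf_{\hat f\in\mathcal E_K}\sup_{f\in\mathcal F}E\|\hat f-f^{(d)}\|_p,$$
and let $R_n$ be the same infimum over all estimators.

Fix a compactly supported orthonormal scaling function $\phi$ and wavelet $\psi$ of regularity greater than $s+d$. At level $j\ge0$, we use only the $N_j\sim2^j$ translates whose supports meet $[0,A]$. Let $\alpha_l=\langle f^{(d)},\phi_{0l}\rangle$ and $\beta_{jl}=\langle f^{(d)},\psi_{jl}\rangle$.

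**Lemma 2** (see [12]). *One has $\|\sum_lu_l\psi_{jl}\|_p\sim2^{j(1/2-1/p)}\|u\|_p$, and likewise for $\phi$. For $f\in\mathcal F$, the vector $x_j=2^{j(1/2-1/p)}(\beta_{jl})_l$ satisfies $\|x_j\|_p\le\|x_j\|_r\lesssim2^{-js'}$.*

**Lemma 3** (see [7, Theorems 11 and 17]). *For some constant $C$,*
$$n^{-\alpha_*}\lesssim R_n\lesssim n^{-\alpha_*}(\ln n)^C,\qquad \alpha_*=\min\Big\{\frac{s}{2(s+\nu)},\frac{s'}{2(s-1/r+\nu)}\Big\}.$$

## 3. Upper Bound

We omit $\hat\mu$ from the empirical coefficients of [7] and use the linear statistics
$$\tilde\beta_{jl}=\frac{(-1)^d}n\sum_{i=1}^n\frac{\psi^{(d)}_{jl}(Y_i)}{g(Y_i)}.$$
Define $\tilde\alpha_l$ in the same way from $\phi_{0l}$.

**Lemma 4.** *If $2^j\le n$ and $f\in\mathcal F$, then $E|\mu\tilde\beta_{jl}-\beta_{jl}|^p\lesssim n^{-p/2}2^{jdp}$ and $E|\mu\tilde\alpha_l-\alpha_l|^p\lesssim n^{-p/2}$.*

*Proof.* Integration by parts gives $E\mu\tilde\beta_{jl}=\beta_{jl}$. The summands are $O(2^{j\nu})$ and have variance $O(2^{2jd})$. As in [7], Rosenthal's inequality bounds the moment by a constant times $n^{-p/2}2^{jdp}(1+(2^j/n)^{p/2-1})$. The proof for $\tilde\alpha_l$ is the same. □

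**Lemma 5** (see [13]). *There is an absolute constant $C$ such that, if $2k\le N$ and $m\ge Ck\ln(eN/k)$, some $N\times m$ matrix $G$ satisfies*
$$\|x_T\|_2\le C\big(k^{-1/2}\|x_{T^c}\|_1+m^{-1/2}\|G^\top x\|_2\big), \tag{3}$$
$$\|(Gw)_S\|_2\le C\big(\sqrt m+\sqrt{|S|\ln(eN/|S|)}\,\big)\|w\|_2 \tag{4}$$
*for all $x,w$, all $|T|\le k$, and all nonempty $S$.*

A standard Gaussian matrix has both properties with positive probability. Inequality (3) is the robust null space property [13, Theorems 6.13 and 9.2]. Inequality (4) follows from the tail bound for the largest singular value [13, Theorem 9.26] and a union bound over $S$.

The next lemma adapts the width estimates of [11, 14] and the dual certificates of compressed sensing [13].

**Lemma 6.** *Let $1\le k\le m$ be integers and let $N\le2k(m/k)^{p/2}$. There is a subspace $V\subset\mathbb R^N$ with $\dim V\lesssim m$ such that, for every $|T|\le k$ and $z\in\mathbb R^T$, some $v\in V$ satisfies*
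$$v_T=z,\qquad \|v_{T^c}\|_\infty\lesssim k^{-1/2}\|z\|_2,\qquad \|v_{T^c}\|_p\lesssim N^{1/p}m^{-1/2}\|z\|_2.$$

*Proof.* If $N\le2m$, take $V=\mathbb R^N$. Otherwise $p>2$. Let $k_*$ be the least integer in $[k,m]$ with $k_*(m/k_*)^{p/2}\le N$. By the hypothesis if $k_*=k$, and by minimality if not, $N\lesssim k_*(m/k_*)^{p/2}$. Hence $k_*\ln(eN/k_*)\lesssim m$. Apply Lemma 5 with $k_*$ and a constant multiple of $m$, and let $V$ be the range of $G$.

Assume $\|z\|_2=1$ and extend $z$ by zero. Then $\langle z,x\rangle$ is at most the right side of (3) for every $x$. By duality, $z=e+Gw$, where
$$e_T=0,\qquad \|e\|_\infty\lesssim k_*^{-1/2},\qquad \|w\|_2\lesssim m^{-1/2}.$$
The vector $v=Gw$ has the first two properties. By (4), the $i$th largest entry of $|v_{T^c}|$ is at most a constant times
$$\min\big\{k_*^{-1/2},\ i^{-1/2}+\sqrt{\ln(eN/i)/m}\,\big\}.$$
Summation gives $\|v_{T^c}\|_p^p\lesssim k_*^{1-p/2}+Nm^{-p/2}\lesssim Nm^{-p/2}$. □

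**Lemma 7.** *For all $N$ and $1\le k\le m$, there is a subspace $V\subset\mathbb R^N$ with $\dim V\lesssim m$ and the following property. If $x\in\mathbb R^N$ and the random vector $\xi$ satisfies $E|\xi_l|^p\le\sigma^p$ for all $l$, then*
$$E\inf_{v,w\in V}\|v(x+\xi)+w-x\|_p\lesssim k^{-\delta}\|x\|_r+\sigma N^{1/p}(k/m)^{1/2}.$$

*Proof.* We may assume that $k$ and $m$ are integers. Let $T$ index the $\min\{k,N\}$ largest entries of $|x|$. Then $\|x_{T^c}\|_p\le k^{-\delta}\|x\|_r$.

(i) Suppose $N\le2k(m/k)^{p/2}$. Use Lemma 6 to choose $v$ with $v_T=1$ and $w$ with $w_T=-\xi_T$. The error vanishes on $T$ and equals $(v-1)x+v\xi+w$ elsewhere. We have $\|v\|_\infty\lesssim1$. Since $v$ is deterministic and $E\|\xi_T\|_2\le\sigma\sqrt k$,
$$E\|(v\xi)_{T^c}\|_p+E\|w_{T^c}\|_p\lesssim\sigma N^{1/p}(k/m)^{1/2}.$$

(ii) Otherwise, divide the coordinates into $N'=\lceil k(m/k)^{p/2}\rceil$ blocks of size at most $2N/N'$. Apply Lemma 6 in $\mathbb R^{N'}$, and regard its vectors as constant on blocks. Choose $v$ equal to one on the blocks meeting $T$, and take $w=0$. Then $\|v\|_\infty\lesssim1$ and
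$$\|v\|_p^p\lesssim\frac N{N'}\big(k+N'(k/m)^{p/2}\big)\lesssim N(k/m)^{p/2}.$$
The claim follows from $E\|v\xi\|_p\le\sigma\|v\|_p$. □

**Theorem 8.** *Under model (1) and the assumptions of Section 2, for all $K\ge1$,*
$$R_{n,K}\lesssim R_n+\begin{cases}\rho_{n,K},&s'\ne2\nu\delta,\\ \rho_{n,K}\ln^{3/2}(eK),&s'=2\nu\delta.\end{cases}$$

*Proof.* Let $W$ be the random span of $K$ linear estimators. Take an estimator $\tilde f$ with maximal risk at most $2R_n$, and let $\hat f\in\mathcal E_K$ be its best $L_p$ approximation from $W$. Then
$$\|\hat f-f^{(d)}\|_p\le\operatorname{dist}_p(f^{(d)},W)+2\|\tilde f-f^{(d)}\|_p.$$
It therefore suffices to bound the expected distance.

Discard all levels with $2^j>n$, at a cost $O(n^{-s'})$. For each remaining level, we shall choose positive numbers $k_j,m_j$ and proceed as follows.

(a) If $k_j<1$, discard the level. Its error is $O(2^{-js'})$.

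(b) If $k_j\ge1$ and $k_j>m_j$, use $\mu\sum_l\tilde\beta_{jl}\psi_{jl}$. By Lemmas 2 and 4, its expected error is $O(n^{-1/2}2^{j\nu})$. All these levels, together with $\sum_l\tilde\alpha_l\phi_{0l}$, form one linear estimator with coefficient $\mu$. The scaling part contributes $O(n^{-1/2})$.

(c) If $1\le k_j\le m_j$, take $V\subset\mathbb R^{N_j}$ from Lemma 7. For each $v$ in a basis of $V$, include the linear estimators $\sum_lv_l\tilde\beta_{jl}\psi_{jl}$ and $\sum_lv_l\psi_{jl}$. This uses $O(m_j)$ estimators. Lemma 7 applies with $x=x_j$ and $\sigma N_j^{1/p}\sim n^{-1/2}2^{j\nu}$.

In all three cases, the expected error at level $j$ is at most a constant times
$$e_j=2^{-js'}k_j^{-\delta}+n^{-1/2}2^{j\nu}(k_j/m_j)^{1/2}.$$

Put $\bar k=K$ if $s'\ge2\nu\delta$, and $\bar k=1$ otherwise. Define the real number $J$ by
$$2^{-Js'}\bar k^{-\delta}=n^{-1/2}2^{J\nu}(\bar k/K)^{1/2}.$$
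Both sides then equal $\rho_{n,K}$. If $s'\ne2\nu\delta$, fix $a$ strictly between $2\nu$ and $s'/\delta$, fix $0<\kappa<|a-2\nu|$, and set
$$k_j=\bar k\,2^{-a(j-J)},\qquad m_j=K2^{-\kappa|j-J|}.$$
Then $\sum_jm_j\lesssim K$ and
$$e_j=\rho_{n,K}\big(2^{-(j-J)(s'-a\delta)}+2^{(j-J)(\nu-a/2)+\kappa|j-J|/2}\big). \tag{5}$$

(i) If $s'>2\nu\delta$, then (5) decreases geometrically for $j\ge J$. The levels $j<J$ fall under (b), with total error $O(n^{-1/2}2^{J\nu})$. The sum is $O(\rho_{n,K})$.

(ii) If $s'<2\nu\delta$, then (5) decreases geometrically as $j$ decreases from $J$. The levels $j>J$ fall under (a), with total error $O(2^{-Js'})$. The sum is again $O(\rho_{n,K})$.

(iii) If $s'=2\nu\delta$, take $a=2\nu$ and $m_j=K/\ln(eK)$. Levels below $J$ fall under (b), and levels above $J+a^{-1}\log_2K$ fall under (a). Together they contribute $O(\rho_{n,K})$. Each of the other $O(\ln(eK))$ levels contributes $O(\rho_{n,K}\ln^{1/2}(eK))$.

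In every case, we have used at most $C_1K$ linear estimators. For $K\ge C_1$, run the construction with $\lfloor K/C_1\rfloor$ in place of $K$. For $K<C_1$, use one estimator that keeps exactly the levels $2^j\le n^{1/(2(s'+\nu))}$. Its error is $O(\rho_{n,1})$. Finally, $n^{-1/2}+n^{-s'}\lesssim R_n$ by Lemma 3. □

*Remark 9.* Indicators of $m$ disjoint blocks would give $(k/m)^{1/p}$ in place of $(k/m)^{1/2}$ in Lemma 7. This is why the construction uses overlapping weights when $p>2$.

## 4. Lower Bound

Divide $I$ into $N=kb$ equal cells $I_l$, and divide their indices into $k$ groups $G_1,\dots,G_k$ of size $b$. Fix a three-dimensional subspace of $C_c^\infty(0,1)$. For each $l$, an affine rescaling of one of its elements gives a function $\chi_l$ supported in $I_l$ with
$$\|\chi_l\|_\infty=1,\qquad \int\chi_l=\int g\chi_l=0.$$
Let $\Theta\subset\mathbb R^N$ consist of the vectors $\theta=\sum_{u=1}^k\sigma_u\mathbf e_{l_u}$, where $l_u\in G_u$, $\sigma_u=\pm1$, and $(\mathbf e_l)$ is the standard basis. For $0<\varepsilon\le1/2$, define the densities
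$$f_\theta=f_0\Big(1+\varepsilon\sum_l\theta_l\chi_l\Big).$$
Neither $\mu$ nor the probabilities $\pi_l=P(Y_1\in I_l)\sim1/N$ depend on $\theta$. Put $\tau^2=n\varepsilon^2/N$.

A linear estimator is a linear function of the counting measure of the sample. We first couple these measures for all $\theta\in\Theta$.

**Lemma 10.** *For every $\eta\in(0,1)$, there are $C_\eta\ge1$ and $\varepsilon_\eta>0$ with the following property. If $\varepsilon\le\varepsilon_\eta$ and $\tau\ge1$, there are random counting measures $\Lambda_0$ and $\Lambda_{l,\sigma}$ $(l\le N,\ \sigma=\pm1)$ and a random set $\mathcal B\subset\{1,\dots,N\}$ such that*

*(a) for each $\theta\in\Theta$, the measure $\Lambda_0+\sum_u\Lambda_{l_u,\sigma_u}$ has the law of the counting measure of $Y_1,\dots,Y_n$ under $f_\theta$;*

*(b) $\Lambda_0$ and the $\Lambda_{l,\sigma}$ with $l\notin\mathcal B$ span a space of dimension at most $C_\eta k\tau^2$;*

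*(c) $E|\mathcal B|\le\eta N$.*

*Proof.* Draw the cell counts $n_l$ and the counting measure $\Lambda_0$ of the observations outside $I$. Their joint law does not depend on $\theta$, and we condition on them.

Let $Q_l^\pm$ be the probability law on $I_l$ with density proportional to $g(1\pm\chi_l)$. An observation in $I_l$ has law
$$\tfrac12(1+\varepsilon\theta_l)Q_l^++\tfrac12(1-\varepsilon\theta_l)Q_l^-.$$
Thus the counting measure in this cell can be generated in two steps. First draw the sum $S_l$ of $n_l$ independent signs of mean $\varepsilon\theta_l$. Then draw $(n_l\pm S_l)/2$ independent points from $Q_l^\pm$. Call the resulting law $\mathcal L_l(\theta_l)$. Different cells are independent.

(i) *An affine family of samples.* Fix a small $\lambda>0$, to be chosen in terms of $\eta$, and assume $\varepsilon\le\lambda$. Set
$$h=\lceil\lambda/\varepsilon\rceil,\qquad m=\big\lceil2\varepsilon n\max_l\pi_l/h\big\rceil\lesssim\tau^2/\lambda.$$
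Independently for each cell, take an infinite simple symmetric random walk and, independently of it, i.i.d. sequences $(Y^+_{li})_i$ and $(Y^-_{li})_i$ from $Q_l^+$ and $Q_l^-$. Cut the walk into consecutive segments, each ending when the walk first moves a distance $h$ from the start of that segment.

For $\omega\in\{\pm1\}^m$, multiply the steps of the $a$th segment by $\omega_a$, for $a\le m$. For each $i\le n_l$, select $Y_{li}^+$ or $Y_{li}^-$ according to the sign of the modified $i$th step. Let $\Lambda_l(\omega)$ be the counting measure of the selected points.

Each selection depends on at most one coordinate of $\omega$, so $\Lambda_l(\omega)$ is affine in $\omega$. The segments are independent and symmetric, so $\Lambda_l(\omega)$ has law $\mathcal L_l(0)$ for every fixed $\omega$.

(ii) *Producing a signal in one cell.* Call $l$ typical if $|n_l-n\pi_l|\le n\pi_l/2$. For typical $l$, put $m_l=\lfloor\varepsilon n_l/h\rfloor\le m$. Let $\omega^{l,\sigma}$ turn the first $m_l$ segments of walk $l$ in direction $\sigma$ and leave the others unchanged.

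The total duration $t_l$ of these segments has mean $m_lh^2\le2\lambda n_l$. Hence $t_l\le\sqrt\lambda\,n_l$ with probability at least $1-2\sqrt\lambda$. Given such a value of $t_l$, the sum of the first $n_l$ modified steps is $\sigma m_lh$ plus a sum of $n_l-t_l$ independent symmetric signs. This sum lies in $n_l+2\mathbb Z$ and has variance between $(1-\sqrt\lambda)n_l$ and $n_l$. Since $\tau\ge1$, we have $n_l\gtrsim\varepsilon^{-2}$, and therefore
$$|\sigma m_lh-\sigma\varepsilon n_l|\le h\lesssim\lambda\sqrt{n_l}.$$

By the local limit theorem, a sum of $t$ i.i.d. signs with mean in $[-1/2,1/2]$ is within $o(1)$ in total variation of the normal law with the same mean and variance, rounded to $t+2\mathbb Z$. This holds uniformly as $t\to\infty$. Comparing the two normal laws, we can choose $\lambda$ and then $\varepsilon_\eta$ so that the modified sum is within $\eta/3$ in total variation of a sum of $n_l$ signs of mean $\sigma\varepsilon$.

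The points $Y_{li}^\pm$ are independent of the walk. Hence the law of $\Lambda_l(\omega^{l,\sigma})$ is within $\eta/3$ of $\mathcal L_l(\sigma)$. By maximal coupling, using additional randomness attached to cell $l$, there is a measure $\Lambda^*_{l,\sigma}$ with law $\mathcal L_l(\sigma)$ such that
$$P\big(\Lambda^*_{l,\sigma}\ne\Lambda_l(\omega^{l,\sigma})\big)\le\eta/3.$$
For atypical $l$, set $\omega^{l,\sigma}=(1,\dots,1)$ and draw $\Lambda^*_{l,\sigma}$ independently from $\mathcal L_l(\sigma)$.

(iii) *Assembly.* For $l\in G_u$, put
$$\Lambda_{l,\sigma}=\Lambda^*_{l,\sigma}+\sum_{l'\in G_u\setminus\{l\}}\Lambda_{l'}(\omega^{l,\sigma}).$$
Given all the randomness attached to cell $l$, the vector $\omega^{l,\sigma}$ is fixed. The other summands are then independent with laws $\mathcal L_{l'}(0)$. Different groups use independent randomness, so (a) holds.

Let $\mathcal B$ contain the atypical cells and those where the coupling fails for either sign. By Chebyshev's inequality, a cell is atypical with unconditional probability at most $4/(n\pi_l)\lesssim\varepsilon^2$. This is at most $\eta/3$ if $\varepsilon_\eta$ is small, which proves (c).

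For $l\in G_u\setminus\mathcal B$, the measure $\Lambda_{l,\sigma}$ is a value of the affine map $\omega\mapsto\sum_{l'\in G_u}\Lambda_{l'}(\omega)$. The dimension in (b) is therefore at most $1+k(m+1)$. □

To handle unbounded coefficients, we need two classical facts from algebraic geometry.

**Lemma 11** (see [15, 16]).

*(a) (Lelong.) Let $Z\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $\kappa$, and let $v_\kappa$ be the volume of the unit ball in $\mathbb C^\kappa$. The $2\kappa$-dimensional volume of $Z$ in a ball of radius $t$ is at most $(\deg Z)v_\kappa t^{2\kappa}$. It is at least $v_\kappa t^{2\kappa}$ if the center lies on $Z$.*

*(b) (Multihomogeneous Bézout bound.) A system of $K+m$ polynomial equations in $(c,z)\in\mathbb C^K\times\mathbb C^m$, each of degree at most two in $c$ and at most one in $z$, has at most $2^K\binom{m+K}K$ isolated solutions.*

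Bounding metric entropy by algebraic degree is a familiar idea [17]. We need a version with no dependence on the ambient dimension.

**Lemma 12.** *Let $U(c)$ be a real $N\times m$ matrix depending linearly on $c\in\mathbb R^K$, and let $P(c)$ be the orthogonal projection onto its range. If $\|x\|_2\le1$ and $0<t\le1$, the set $\{P(c)x:c\in\mathbb R^K\}$ contains a $t$-net of cardinality at most*
$$2^K\binom{m+K}K(3/t)^{2K}.$$

*Proof.* It suffices to bound the size of any finite subset with pairwise distances greater than $t$. For $\lambda>0$, let
$$y(c)=U(c)\big(U(c)^\top U(c)+\lambda\,\mathrm{Id}\big)^{-1}U(c)^\top x.$$
For real $c$, we have $\|y(c)\|_2\le1$ and $y(c)\to P(c)x$ as $\lambda\to0$. Fix $\lambda$ so small that the corresponding points $y(c)$ are still more than $t$ apart.

The rational map $y$ is regular on the open set $\Omega\subset\mathbb C^K$ where the inverse exists. Let $Z$ be the Zariski closure of $y(\Omega)$. It is irreducible and has dimension $\kappa\le K$. The balls of radius $t/2$ around our points are disjoint and lie in a ball of radius $3/2$. By Lemma 11(a), there are at most $(\deg Z)(3/t)^{2K}$ of them.

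A generic affine subspace $\Pi$ of codimension $\kappa$ meets $Z$ in $\deg Z$ points, each with a nonempty fiber in $\Omega$ of dimension $K-\kappa$. Adding $K-\kappa$ generic affine equations in $c$ cuts each fiber to a nonempty finite set. Combine these equations with
$$\big(U(c)^\top U(c)+\lambda\,\mathrm{Id}\big)z=U(c)^\top x,\qquad U(c)z\in\Pi.$$
This is a system of the kind in Lemma 11(b), with at least $\deg Z$ isolated solutions. Hence $\deg Z\le2^K\binom{m+K}K$. □

The next proof uses the trace argument for widths of octahedra (see [14]) and the symmetrization of Vapnik and Chervonenkis [18].

**Lemma 13.** *There is an absolute constant $\eta_0\in(0,1)$ with the following property. Let $M_0$ and $M_{l,\sigma}$ be $N\times K$ matrices, and let $|\mathcal B|\le\eta_0N$. Suppose that $M_0$ and the $M_{l,\sigma}$ with $l\notin\mathcal B$ span a space of dimension at most $D$, where $D\ge k$. Assume either*

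*(i) $k=1$ and $KD\le\eta_0N^{2/p}$; or*

*(ii) $K\le\eta_0k$ and $D\le\eta_0kb^{2/p}$.*

*If $\theta$ is uniform on $\Theta$ and $M(\theta)=M_0+\sum_uM_{l_u,\sigma_u}$, then*
$$E\inf_{c\in\mathbb R^K}\|M(\theta)c-\theta\|_p\ge k^{1/p}/4.$$

*Proof.* Fix a minimizer $c(\theta)$ for each $\theta$. For $|S|\le2k$, define a Hilbert norm by
$$|v|_S^2=\sum_{l\in S}v_l^2+b^{2/p-1}\sum_{l\notin S}v_l^2.$$
Hölder's inequality gives
$$|v|_S^2\le3k^{1-2/p}\|v\|_p^2. \tag{6}$$
Let $P_V^S$ be the orthogonal projection onto a subspace $V$ in this norm, and let $P_V$ be the Euclidean one. If $x$ is supported in $S$, then
$$|P_V^Sx|_S=\sup_{v\in V,\ |v|_S\le1}\langle v,x\rangle\le b^{1/2-1/p}\|P_Vx\|_2. \tag{7}$$

It suffices to find a random set $S\supset\operatorname{supp}\theta$ with $|S|\le2k$, and a random subspace $V\ni M(\theta)c(\theta)$, such that
$$E|P_V^S\theta|_S^2\le k/4. \tag{8}$$
Indeed, $|\theta|_S=\sqrt k$, so (8) gives $E|M(\theta)c(\theta)-\theta|_S\ge\sqrt k/2$. The conclusion then follows from (6).

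(i) Let $V_0$ be the sum of the ranges of $M_0$ and of the $M_{l,\sigma}$ with $l\notin\mathcal B$. Then $\dim V_0\le KD$. Take $S=\{l_1\}$. Take $V=V_0$ if $l_1\notin\mathcal B$, and $V=\mathbb R^N$ otherwise. By (7),
$$E|P_V^S\theta|_S^2\le\eta_0+N^{1-2/p}\frac{KD}N\le2\eta_0.$$
This proves (8) for $\eta_0\le1/8$.

(ii) Add to $\mathcal B$ every group more than half of which lies in $\mathcal B$. Now $|\mathcal B|\le2\eta_0N$, and each group not contained in $\mathcal B$ has at least $b/2$ indices outside it.

Let $\theta'=\sum_u\sigma'_u\mathbf e_{l'_u}$ be an independent copy of $\theta$, and let $S$ be the union of their supports. Define
$$V(c)=\operatorname{span}\{M_0c,\ M_{l_u,\sigma_u}c,\ M_{l'_u,\sigma'_u}c:1\le u\le k\},\qquad P(c)=P^S_{V(c)}.$$
We prove (8) for $V=V(c(\theta))$.

First, condition on the unordered pairs $\{(l_u,\sigma_u),(l'_u,\sigma'_u)\}$. This fixes $S$, the family $P(\cdot)$, and $\theta+\theta'$, whose norm is at most $2\sqrt k$. Moreover, $\theta-\theta'=\sum_u\zeta_u\Delta_u$, where the $\zeta_u$ are independent symmetric signs. The fixed vectors $\Delta_u$ have disjoint supports in $S$ and norms at most $2$. For every $c$,
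$$|P(c)\theta|_S^2-|P(c)\theta'|_S^2=\Big\langle P(c)(\theta+\theta'),\sum_u\zeta_u\Delta_u\Big\rangle_S.$$
Apply Lemma 12 in the norm $|\cdot|_S$. The set of vectors $P(c)(\theta+\theta')$ has a $(\sqrt k/50)$-net of size
$$\mathcal N\le2^K\binom{2k+1+K}K300^{2K}.$$
Passing to the net changes the inner product by at most $k/25$. At each net point, the inner product is a Rademacher sum with variance at most $16k$. Hence
$$E\sup_c\big(|P(c)\theta|_S^2-|P(c)\theta'|_S^2\big)\le\frac k{25}+\sqrt{32k\ln\mathcal N}\le\frac k8. \tag{9}$$
The last inequality holds for small $\eta_0$, since $\ln\mathcal N\le CK\ln(ek/K)$ with an absolute $C$.

Next, let $F=\{u:l'_u\in\mathcal B\}$, so that $E|F|\le2\eta_0k$. Condition instead on $\theta$, on $F$, and on $(l'_u,\sigma'_u)$ for $u\in F$. Then $c(\theta)$ is fixed, and $V(c(\theta))$ lies in a fixed subspace $V^*$ of dimension at most $D+2k\le3D$.

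The part $\theta''$ of $\theta'$ in the groups outside $F$ has conditional mean zero. Its conditional covariance matrix is diagonal, with entries at most $2/b$. Thus $E\|P_{V^*}\theta''\|_2^2\le6D/b$. By (7),
$$E|P(c(\theta))\theta'|_S^2\le2E|F|+2b^{1-2/p}\,\frac{6D}b\le16\eta_0k.$$
For $\eta_0\le1/128$, this bound and (9) give (8). □

**Theorem 14.** *Under model (1) and the assumptions of Section 2, for all $K\ge1$,*
$$R_{n,K}\gtrsim R_n+\rho_{n,K}.$$

*Proof.* Clearly $R_{n,K}\ge R_n$. Take $\eta=\eta_0/2$, and consider the two choices
$$\text{(i)}\ \ (k,\tilde n)=(1,nK),\qquad\qquad\text{(ii)}\ \ (k,\tilde n)=(\lceil K/\eta_0\rceil,n).$$
For either choice, put
$$N_*=(\tilde n^{1/2}k^{-\delta})^{1/(s'+\nu)},\qquad \rho_*=\tilde n^{-1/2}N_*^\nu=(\tilde n\,k^{2\nu\delta/s'})^{-s'/(2(s'+\nu))}.$$
The larger of the two values of $\rho_*$ has the order of $\rho_{n,K}$. We show that $R_{n,K}\gtrsim\rho_*$ for both.

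For a small constant $c_1>0$, set
$$b=\lfloor N_*/k\rfloor,\qquad N=kb,\qquad \varepsilon=c_1b^{1/p}(N/\tilde n)^{1/2},\qquad \tau^2=c_1^2b^{2/p}n/\tilde n.$$
When $b\ge1$, this agrees with $\tau^2=n\varepsilon^2/N$.

Suppose first that $\tau\ge1$. Then $b\ge1$ and $N\sim N_*$. For each fixed $i$, the $i$th derivative of $f_\theta-f_0$ has $L_r$ norm $O(\varepsilon N^ib^{-1/r})$. Therefore a modulus of smoothness of $f_\theta^{(d)}-f_0^{(d)}$ of order $i>s$ is $O(\varepsilon N^db^{-1/r}\min\{1,(Nt)^i\})$ at scale $t$. It follows that
$$\|f_\theta^{(d)}-f_0^{(d)}\|_{B^s_{r,q}}\lesssim\varepsilon N^{s+d}b^{-1/r}=c_1\tilde n^{-1/2}N^{s'+\nu}k^\delta\le c_1.$$
Since $b^{1/r}\le N^{s+d}$, we also have $\varepsilon\le c_1$. Choose $c_1$ so small that every $f_\theta$ lies in $\mathcal F$, that $c_1\le\varepsilon_\eta$, and that $C_\eta c_1^2\le\eta_0$. Then Lemma 10 applies, and $D=C_\eta k\tau^2$ satisfies the corresponding condition of Lemma 13.

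Define $\Gamma:L_p(\mathbb R)\to\mathbb R^N$ by
$$(\Gamma w)_l=\frac{\int w\,\chi_l^{(d)}}{\varepsilon C_0\|\chi_l^{(d)}\|_2^2}.$$
Then $\Gamma f_\theta^{(d)}=\theta$. Hölder's inequality on each cell and equivalence of norms on our three-dimensional space give
$$\|w\|_p\gtrsim\varepsilon N^{d-1/p}\|\Gamma w\|_p. \tag{10}$$

Let $\hat f\in\mathcal E_K$ have kernels $H_1,\dots,H_K$. To a finitely supported measure $\Lambda$, associate the matrix with columns
$$n^{-1}\int\Gamma H_a(\cdot,y)\,\Lambda(dy),\qquad a=1,\dots,K.$$
This association is linear. Applied to the measures of Lemma 10, it gives matrices $M_0$ and $M_{l,\sigma}$. With probability at least $1/2$, we have $|\mathcal B|\le\eta_0N$, and these matrices satisfy the hypotheses of Lemma 13. Take $\theta$ uniform on $\Theta$ and independent of the coupling. By Lemma 10(a) and (10),
$$\sup_{f\in\mathcal F}E\|\hat f-f^{(d)}\|_p\gtrsim\varepsilon N^{d-1/p}\,E\inf_c\|M(\theta)c-\theta\|_p\gtrsim\varepsilon N^db^{-1/p}\sim\rho_*.$$

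Now suppose that $\tau<1$. For choice (i), we have $N_*^{2/p}\lesssim K$. Hence $N_*^{2(s'+\nu)}=nK\gtrsim nN_*^{2/p}$, and
$$\rho_*=N_*^{-s'}\lesssim n^{-s'/(2(s-1/r+\nu))}.$$
For choice (ii), we have $N_*\lesssim k$. Hence $N_*^{s+\nu}\lesssim n^{1/2}$ and $\rho_*\lesssim n^{-s/(2(s+\nu))}$. In both cases, Lemma 3 gives $\rho_*\lesssim R_n\le R_{n,K}$. □

## 5. Optimality and the Number of Terms

Theorems 8 and 14 give the main result.

**Corollary 15.** *Under model (1) and the assumptions of Section 2, if $s'\ne(2d+1)\delta$, then uniformly in $n\ge2$ and $K\ge1$,*
$$R_{n,K}\sim R_n+\begin{cases}\big(nK^{(2d+1)\delta/s'}\big)^{-s'/(2(s'+d)+1)},&s'>(2d+1)\delta,\\[1mm] (nK)^{-s'/(2(s'+d)+1)},&s'<(2d+1)\delta.\end{cases}$$
*At equality, the same formula holds up to a factor $\ln^{3/2}(eK)$.*

**Corollary 16.** *Under model (1) and the assumptions of Section 2, let $K=\lceil n^\beta\rceil$ with $\beta\ge0$. Then $R_{n,K}=n^{-\alpha_*+o(1)}$ if and only if $\beta\ge\beta_*$, where*
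$$\beta_*=\begin{cases}\dfrac{\max\{1,(2d+1)\delta/s'\}}{2(s+d)+1},&r\ge\dfrac{(2d+1)p}{2(s+d)+1},\\[3mm] \dfrac2{\gamma p\,(2(s-1/r+d)+1)},&r<\dfrac{(2d+1)p}{2(s+d)+1}.\end{cases}$$

*Proof.* By Corollary 15 and Lemma 3, the condition is $(1+\gamma\beta)s'/(2(s'+\nu))\ge\alpha_*$. The two cases correspond to the two entries in the definition of $\alpha_*$. Solving for $\beta$ gives the result. □

*Remark 17.* The "linear" estimator of [7] belongs to $\mathcal E_1$. For $p\ge2$ and $r<p$, Theorem 14 shows that its rate in [7, Theorem 7] cannot be improved by any other kernel or any other normalizing statistic. The same holds for combinations of boundedly many linear estimators. One coefficient for each of $O(\ln n)$ resolution levels gains at most a power of $\ln n$.

*Remark 18.* For $p=2$ and $d=0$, we always have $s'>1/2\ge\delta$. Under $L_2$ loss, the second regime of Corollary 15 therefore occurs only for derivatives. In that regime, $K$ coefficients are worth a $K$-fold increase of the sample size in the linear rate, until the minimax risk is reached.

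For example, take $p=2$, $r=d=1$, and $s=7/4$. The minimax rate corresponds to a resolution level with $n^{10/65}$ coefficients, but $\beta_*=12/65$. Thus the number of terms needed can exceed the usual effective dimension by a power of $n$.

*Remark 19.* We have not determined the logarithmic factor when $s'=(2d+1)\delta$. The range $1\le r<p<2$ is also left open, since inequality (6) requires $p\ge2$.
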